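# Short Convergence Proofs for Two Sandwich Methods in the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kostrzewska and Socha stated a quadratic convergence bound for their Trapezium Algorithm and a linear bound for their Simple Triangle Algorithm. We replace the induction behind these bounds by direct counting. Let $T=L\Delta/\epsilon$, where $L$ is the length of the domain, $\Delta$ is the slope range of the convex function and $\epsilon$ is the accuracy. The quadratic bound follows in full from one application of the Cauchy-Schwarz inequality. For the Simple Triangle Algorithm, suppose that the function is nonincreasing and that the leftmost interval already has error at most $\epsilon$. With the maximum error rule, the linear bound then follows by adding up lengths. With the chord rule, we prove the bound $3\max\{\lceil\sqrt T\rceil-2,0\}$ on the number of steps. It implies the linear bound except for $4<T\le6$, where we show that the linear bound is false. Without the assumption on the leftmost interval, our bound for the chord rule increases by two, and the linear bound holds for $T>11$.

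**Keywords:** Sandwich Algorithms; Convex Curve Approximation; Chord Rule; Efficient Frontier; Convergence Rate

## 1. Introduction

The efficient frontier of a bicriteria convex flow problem is expensive to compute exactly, so it is often enclosed between two piecewise linear functions. Burkard, Hamacher and Rote [2] and Rote [3] proved that such sandwich methods converge quadratically when tangents are available. Yang and Goh [4] obtained this rate by solving scalar optimization problems. Siem *et al.* [5] built lower bounds from function values alone, and proved quadratic or linear convergence depending on conditions on the derivatives. Daskalakis *et al.* [6] compared the chord rule with the best approximation of each instance.

Kostrzewska and Socha [1] introduced the Trapezium Algorithm (TA) and the Simple Triangle Algorithm (STA) for a convex function $g$ on $[a,b]$. With $T=L\Delta/\epsilon$ as defined in Section 2, their Theorems 1 and 2 bound the number $H$ of optimization problems by

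$$H\le\max\{2\lceil\sqrt T\rceil-1,\,3\}\quad\text{for TA},\tag{1}$$

$$H\le\max\{\lceil T\rceil-4,\,0\}\quad\text{for STA}.\tag{2}$$

Both theorems assume an initial point $c\in(a,b)$ with

$$c\le a+\epsilon\,\frac{b-a}{g(a)-g(b)}.\tag{3}$$

In [1], bound (1) is derived from theorems of [3] and [4]. Bound (2) is argued by an induction modelled on [3], using a slope lemma and further lemmas from [2] and [3].

In this paper we give direct, self-contained proofs. We prove (1) for every $c$. We also prove (2) for every $c$ when STA uses the maximum error rule, although that rule is undefined on the leftmost interval $[a,c]$.

For the chord rule, (2) is false as printed, and we prove a quadratic bound instead. Suppose that the error on $[a,c]$ is at most $\epsilon$, which is the purpose of (3) in [1]. Then our bound gives (2) for all $T$ outside $(4,6]$, and (2) fails for each $T$ in that range. Condition (3) does not in fact guarantee this error bound, so we also treat arbitrary $c$. There we recover (2) for $T>11$; for smaller $T$ we have only the quadratic bound.

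Measuring an interval by its length times its slope range, and bounding this product from below after a division, are ideas from [2,3]. Our counting lemma is a planar relative of the packing arguments of Dudley [7] and Bronshteyn and Ivanov [8]. For adaptive methods in higher dimensions, see Kamenev [9] and Lammel and Küfer [10]. The contribution here is a count that gives the stated constants without induction and also works for the secant lower bounds of STA.

Section 2 fixes the notation and Section 3 recalls the methods. Section 4 states the results, Section 5 gives two counterexamples, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. Problem Statement

Let $X$ be the polytope of feasible flows in a network. As in [1], the bicriteria problem is reduced to

$$\min\,[w^T\xi,\ f(\xi)]^T\quad\text{s.t. }\xi\in X,\tag{4}$$

where $f$ is continuous and convex. Its efficient frontier is the graph of a convex decreasing function. The network plays no further role in the proofs.

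Throughout, $g:[a,b]\to\mathbb R$ is continuous and convex, with finite one-sided derivatives $g^+(a)$ and $g^-(b)$. **For STA we assume that $g$ is nonincreasing.** Put $\sigma(a)=g^+(a)$. Put $\sigma(b)=g^-(b)$ for TA and $\sigma(b)=0$ for STA. In both cases these numbers are subgradients of $g$ at the endpoints. For $\epsilon>0$ define

$$L=b-a,\qquad\Delta=\sigma(b)-\sigma(a),\qquad T=\frac{L\Delta}{\epsilon},\qquad R=\max\{\lceil\sqrt T\rceil-2,\,0\}.\tag{5}$$

The values of $L$ and $\Delta$ agree with those of [1] for both algorithms.

## 3. The Sandwich Methods

### 3.1. Initial Set of Points

The points at which $g$ has been computed are called *knots*. They partition $[a,b]$ into the *current intervals*. The initial knots are $a<c<b$, and TA may omit $c$. A step *divides* one current interval into two *parts* at a new knot. Any two intervals occurring in a run are therefore nested or nonoverlapping.

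### 3.2. Upper Bound

On $I=[p,q]$ the upper bound is the chord $u_I$ of $g$. Let $s_I$ be its slope and let $e_I=\max_I(u_I-g)$. We use three elementary consequences of convexity:

- The slope $s_{[p,q]}$ is nondecreasing in $p$ and in $q$.
- If $K\subset[p,q]$, then $s_K$ lies between any subgradient at $p$ and any subgradient at $q$.
- If $K\subset I$, then $e_K\le e_I$.

The *chord rule* divides $I$ at a solution $x$ of

$$\min_{t\in[a,b]}\ \bigl(g(t)-s_It\bigr).\tag{6}$$

Thus $s_I$ is a subgradient at $x$, and $u_I(x)-g(x)=e_I$. If $e_I>0$, all solutions are interior to $I$. If $e_I=0$, every point of $I$ is a solution, and an interior one is taken.

### 3.3. Lower Bounds

Let $s_-$ and $s_+$ be the chord slopes of the current left and right neighbours of $I=[p,q]$, with $s_+=0$ if $q=b$. The lower bound $l_I$ of STA is the maximum of two lines: one through $(p,g(p))$ with slope $s_-$, and one through $(q,g(q))$ with slope $s_+$. Hence

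$$u_I(t)-l_I(t)=\min\{(t-p)(s_I-s_-),\ (q-t)(s_+-s_I)\}.\tag{7}$$

If $p=a$, the first line and the first term are absent.

Let $v$ be a point at which (7) is largest. When the gap is positive, $v$ is the abscissa where the two lines meet, or $v=a$ if $p=a$. The *maximum error rule* divides $I$ at $v$. It gives no new knot on the leftmost interval.

TA solves (6) for every interval and includes the supporting line $u_I-e_I$ in its lower bound. Its gap on $I$ is therefore at most $e_I$, and nothing else about this lower bound is needed. (Formula (18) of [1] leaves this line out on the last interval. The errors reported in Table 3 of [1] include it, and we follow that version.)

### 3.4. Error Analysis

The error on $I$ is either the largest vertical gap $\delta^M_I$ or the usual Hausdorff distance $\delta^H_I$ between the graphs of the two bounds. Joining the graphs by vertical segments shows that $\delta^H_I\le\delta^M_I$.

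On the leftmost interval of STA, both errors equal $(q-a)(s_+-s_I)$. Indeed, the lower segment is nonincreasing, so all of it lies at least this far below the point $(a,g(a))$. Dividing other intervals cannot increase $s_+$. Consequently, the following condition ensures that the error on $[a,c]$ never exceeds $\epsilon$:

**(A)** The initial error on $[a,c]$ is at most $\epsilon$.

A sufficient condition for (A) is $c\le a+\epsilon/\Delta$.

### 3.5. Algorithms

While some error exceeds $\epsilon$, both algorithms select an interval of largest error and divide it. TA uses the chord rule. STA uses one of the two rules and solves one optimization problem per step, so for STA the number $H$ equals the number of steps.

We use only that a selected interval has $\delta^M_I>\epsilon$. For TA this gives $e_I>\epsilon$. For STA it gives, by (7),

$$(v-p)(s_I-s_-)>\epsilon\quad\text{if }p>a,\tag{8}$$

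$$(q-v)(s_+-s_I)>\epsilon,\tag{9}$$

where $v$, $s_-$ and $s_+$ are taken at the moment of selection.

## 4. Convergence of the Algorithms

Consider rectangles $J\times S$ contained in $[a,b]\times[\sigma(a),\sigma(b)]$. Call a rectangle *large* if its area exceeds $\epsilon$. Call a family *independent* if no two sides $J$ overlap and no two sides $S$ overlap. Common endpoints are allowed.

**Lemma 1**

*An independent family of large rectangles has at most $R+1$ members.*

When the chord rule is used, we attach a subgradient to each knot. Let $\sigma(c)$ be any subgradient at $c$, and put $\sigma(x)=s_I$ when $I$ is divided at $x$. The *box* of an interval $[p,q]$ is $[p,q]\times[\sigma(p),\sigma(q)]$. Subgradients are nondecreasing, so boxes of nonoverlapping intervals are independent.

**Lemma 2**

*If the chord rule divides $I$, then the box of each part has area at least $e_I$.*

These two lemmas give the quadratic convergence of TA.

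**Theorem 1**

*For every choice of $c$, or without $c$, TA reaches accuracy $\epsilon$ in at most $R$ steps and solves at most $2R+2$ problems (6). In particular, (1) holds, even if one further problem is counted for finding $c$.*

The maximum error rule needs neither lemma.

**Theorem 2**

*For every choice of $c$, the number $H$ of steps of STA with the maximum error rule satisfies (2). The run ends either with accuracy $\epsilon$ or by selecting $[a,c]$, where the rule is undefined. Under (A) it ends with accuracy $\epsilon$.*

With the chord rule, STA may divide an interval whose chord is already accurate, and Lemma 2 then gives no large box. The next two lemmas control such steps.

**Lemma 3**

*A family of pairwise nonoverlapping intervals divided by STA has at most $R+1$ members. It has at most $R$ members if none of them begins at $a$.*

**Lemma 4**

*Suppose that STA with the chord rule divides $I$ at $x$ and that $e_I\le\epsilon$. Then every divided interval properly contained in $I$ has $x$ as an endpoint.*

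**Theorem 3**

*For every choice of $c$, STA with the chord rule reaches accuracy $\epsilon$ in $H\le3R+2$ steps. If $[a,c]$ is never divided, and in particular under (A), then $H\le3R$.*

**Corollary 1**

*Under (A), STA with the chord rule satisfies (2) unless $4<T\le6$, and in that range $H\le3$. For arbitrary $c$, it satisfies (2) whenever $T>11$.*

**Remark 1**

All these statements hold for both $\delta^H$ and $\delta^M$, so the factor $1+\gamma$ in Corollary 1 of [1] is unnecessary. The area between the bounds on $I$ is at most $L\delta^M_I$. The bounds on the number of steps therefore also hold for the area measure, with $\epsilon$ replaced by $\epsilon/L$ in (5) and in (A).

## 5. Examples

The two examples show that Theorem 2 of [1] needs the corrections made above. In both, $g$ is piecewise linear on $[0,1]$ with $g(0)=1$. Such a function is the frontier of a linear flow problem: send one unit through parallel arcs whose cost pairs are the vertices of the graph of $g$.

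**Example 1**

Fix $T\in(4,6]$ and a small $h\in(0,1/6)$. Let $g$ have slopes

$$-h\ \text{ on }[0,2h],\qquad-h/2\ \text{ on }[2h,1-h],\qquad-h^2\ \text{ on }[1-h,1].$$

Take $c=h$ and $\epsilon=h/T$, so that $\Delta=h$ and $L\Delta/\epsilon=T$. Since $c\Delta=h^2\le\epsilon$, both (3) and (A) hold.

The chord slope of $[h,1]$ is $-h/2-h^3/(1-h)$, so the chord rule divides this interval at $2h$. The chord slope of $[2h,1]$ lies strictly between $-h/2$ and $-h^2$, so the rule divides that interval at $1-h$.

Consider the successive intervals $[h,1]$, $[2h,1]$ and $[2h,1-h]$ as $h\to0$. For each of them the length tends to $1$, and $(s_-,s_I,s_+)/h$ tends to $(-1,-\tfrac12,0)$. By (7), $\delta^M_I/h\to1/4$. The distance from the lower vertex to the chord line is $\delta^M_I/\sqrt{1+s_I^2}$, so also $\delta^H_I/h\to1/4>1/T$.

The other intervals present at these stages have length $h$ and error at most $h^2\le\epsilon$. For small $h$, STA therefore selects all three intervals in turn. Thus $H=3$, whereas (2) asserts $H\le2$.

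The failing step in [1] is inequality (63). It would require the length of the short part $[h,2h]$ times its slope range to exceed $\epsilon$, but this product is at most $h^2$.

**Example 2**

Let $g$ have slope $-1$ on $[0,1/3]$ and slope $-1/10$ on $[1/3,1]$. Take $c=1/3$ and $\epsilon=1/4$. The right-hand side of (3) equals $5/8$, so (3) holds. However, the error on $[0,c]$ is $\frac13\cdot\frac9{10}=\frac3{10}>\epsilon$.

Hence (3) does not imply (A). Moreover, $T=4$ here, so (2) asserts that no step is needed. This is false for either rule.

## 6. Conclusions

The bound for TA follows by counting rectangles in the plane of positions and slopes. The bound for STA with the maximum error rule follows by counting lengths. For STA with the chord rule, three applications of the rectangle count give a quadratic rate in place of the linear one.

Under (A), this determines exactly the values of $T$ for which (2) is valid. When (3) holds but (A) fails and $T\le11$, bound (2) can fail, and we have not classified these cases. It would also be of interest to find the best constant in Theorem 3 for large $T$.

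## REFERENCES

[1] M. Kostrzewska and L. Socha, "Some Remarks on Application of Sandwich Methods in the Minimum Cost Flow Problem," *American Journal of Operations Research*, Vol. 2, 2012.

[2] R. E. Burkard, H. W. Hamacher and G. Rote, "Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming," *Naval Research Logistics*, Vol. 38, 1991, pp. 911-924.

[3] G. Rote, "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," *Computing*, Vol. 48, 1992, pp. 337-361.

[4] X. Q. Yang and C. J. Goh, "A Method for Convex Curve Approximation," *European Journal of Operational Research*, Vol. 97, 1997, pp. 205-212.

[5] A. Y. D. Siem, D. den Hertog and A. L. Hoffmann, "A Method for Approximating Univariate Convex Functions Using Only Function Value Evaluations," CentER Discussion Paper 2007-67, Tilburg, 2007.

[6] C. Daskalakis, I. Diakonikolas and M. Yannakakis, "How Good Is the Chord Algorithm?" arXiv:1309.7084, 2013.

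[7] R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, Vol. 10, 1974, pp. 227-236.

[8] E. M. Bronshteyn and L. D. Ivanov, "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, Vol. 16, pp. 852-853.

[9] G. K. Kamenev, "Efficient Algorithms for Approximation of Nonsmooth Convex Bodies," *Computational Mathematics and Mathematical Physics*, Vol. 39, 1999.

[10] I. Lammel and K.-H. Küfer, "The Convergence Rate of the Sandwiching Algorithm for Convex Bounded Multiobjective Optimization," preprint, Optimization Online, 2023.

## Appendix

Each count below applies to any finite initial portion of a run, so it also proves termination.

**Proof of Lemma 1**

For $n\ge1$ independent large rectangles $J_i\times S_i$, the Cauchy-Schwarz inequality gives

$$n\sqrt\epsilon<\sum_i\sqrt{|J_i|\,|S_i|}\le\sqrt{\sum_i|J_i|\sum_i|S_i|}\le\sqrt{L\Delta}.$$

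Hence $n\le\lceil\sqrt T\rceil-1\le R+1$. ■

**Proof of Lemma 2**

Let $I=[p,q]$ be divided at $x$. We have $u_I(x)=g(p)+\sigma(x)(x-p)$ and $g(x)\ge g(p)+\sigma(p)(x-p)$. Subtracting gives

$$e_I\le(x-p)(\sigma(x)-\sigma(p)).$$

The same computation from $q$ gives $e_I\le(q-x)(\sigma(q)-\sigma(x))$. ■

**Proof of Theorem 1**

After $N\ge1$ steps, at least $N+1$ current intervals are parts of divided intervals. TA divides only intervals with $e_I>\epsilon$, so these parts have large boxes by Lemma 2. Lemma 1 gives $N\le R$.

Problem (6) is solved for at most two initial intervals and for two intervals per step, hence at most $2R+2$ times. The right-hand side of (1) equals $2R+3$. ■

**Proof of Theorem 2**

When $[p,q]$ is divided at $v$, inequalities (8) and (9) give

$$\frac{\epsilon}{v-p}+\frac{\epsilon}{q-v}<s_+-s_-\le\Delta.$$

So each part is longer than $\epsilon/\Delta$. Since $\frac4{q-p}\le\frac1{v-p}+\frac1{q-v}$, the two parts together are longer than $4\epsilon/\Delta$.

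After $H\ge1$ steps, $[c,b]$ consists of the two parts made last and $H-1$ other parts. Therefore $L>(H+3)\epsilon/\Delta$, that is, $H\le\lceil T\rceil-4$. Under (A), the interval $[a,c]$ is never selected, by Subsection 3.4. ■

**Proof of Lemma 3**

List the intervals from left to right as $I_1,\dots,I_k$, with $k\ge1$ and chord slopes $s_1\le\dots\le s_k$. Put $s_0=\sigma(a)$ and $s_{k+1}=0$. The point $v$ of $I_i$, taken when $I_i$ is selected, cuts it into a left piece and a right piece. We choose pieces $J_i$ for which $J_i\times[s_i,s_{i+1}]$ is large.

Let $0<i<k$, and suppose that $I_{i+1}$ is divided later than $I_i$. At that moment the endpoints of $I_i$ are knots, so the left neighbour of $I_{i+1}$ has slope $s_-\ge s_i$. By (8), the left piece of $I_{i+1}$ serves as $J_i$. If instead $I_i$ is divided later, then its right neighbour has slope $s_+\le s_{i+1}$, and its right piece serves by (9).

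For $J_k$ take the right piece of $I_k$. For $J_0$ take the left piece of $I_1$, provided that $I_1$ does not begin at $a$.

No piece is used twice, so the rectangles are independent. There are $k+1$ of them, or $k$ if $I_1$ begins at $a$. Lemma 1 completes the proof. ■

**Proof of Lemma 4**

The function $\varphi=g-u_I$ takes values in $[-e_I,0]$ on $I$. Let $K=[y,z]$ be a divided proper subinterval of $I$, and suppose that $x<y$. The left neighbour of $K$ lies to the right of $x$, so $s_-\ge\sigma(x)=s_I$. By (8),

$$\epsilon<(z-y)(s_K-s_I)=\varphi(z)-\varphi(y)\le e_I,$$

a contradiction. The case $z<x$ is excluded in the same way by (9). Since $K$ lies in one part of $I$, it has $x$ as an endpoint. ■

**Proof of Theorem 3**

Define the *height* of a divided interval $I$ as the largest number of terms in a chain $I\supset I'\supset\cdots$ of divided intervals, each a part of the preceding one. Intervals of equal height do not overlap. By Lemma 3, heights $1$ and $2$ each account for at most $R+1$ steps, and for at most $R$ steps if $[a,c]$ is never divided. It remains to show that the number $N$ of intervals of height at least $3$ is at most $R$.

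Suppose that $N\ge1$, and form the partition obtained from these $N$ divisions alone. This is possible because a divided interval containing one of the $N$ intervals is itself among them. At least $N+1$ members of this partition are parts of divided intervals. We find one large rectangle for each such member. Let $I=[p,q]$ have height at least $3$ and be divided at $x$.

If $e_I>\epsilon$, each part of $I$ has a large box by Lemma 2.

If $e_I\le\epsilon$, take any chain $I\supset I'\supset K$ as above, and let $x'$ be the knot dividing $I'$. Since $e_{I'}\le e_I\le\epsilon$, Lemma 4 shows that every divided subinterval of $K$, including $K$, has both $x$ and $x'$ as endpoints. This has two consequences.

- No part of $K$ is divided. As the chain was arbitrary, $I$ has height exactly $3$, and both its parts belong to the partition.
- The interval $K=[y,z]$ lies in the interior of $I$. Its neighbours thus lie in $I$, and $\sigma(p)\le s_-\le s_+\le\sigma(q)$.

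By (8) and (9), the rectangles $[y,v]\times[s_-,s_K]$ and $[v,z]\times[s_K,s_+]$ are large. They are independent and lie in the box of $I$. We use them in place of the boxes of the two parts of $I$.

Boxes of nonoverlapping intervals are independent, so we have obtained at least $N+1$ independent large rectangles. Lemma 1 gives $N\le R$. ■

**Proof of Corollary 1**

Assume (A). If $T\le4$, then $R=0$. If $4<T\le9$, then $3R=3$, which is at most $\lceil T\rceil-4$ once $T>6$. If $T>9$, then $R\ge2$ and $T>(R+1)^2$, so

$$\lceil T\rceil-4\ge(R+1)^2-3\ge3R.$$

Now let $c$ be arbitrary. If $11<T\le16$, then $3R+2=8\le\lceil T\rceil-4$. If $T>16$, then $R\ge3$ and $\lceil T\rceil-4\ge(R+1)^2-3\ge3R+2$. ■
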